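\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cA}{\mathcal A}
\newcommand{\der}{\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{definition}\newtheorem{defi}{Definition}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}\newtheorem{cor}{Corollary}

\begin{document}

\title{Stationarity and ergodicity of max-stable processes\\ derived from skew-symmetric families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Skewing the Gaussian process behind an extremal-$t$ or Brown--Resnick model produces asymmetric extremal dependence, but it has not been known when the resulting max-stable process is stationary or ergodic. We answer both questions for generating processes that are Gaussian up to finitely many latent variables, with arbitrary loading functions and an arbitrary, possibly infinite, latent measure. Under a non-degeneracy condition, the max-stable law identifies the generating law up to normalisation, and stationarity forces the non-Gaussian part to be a random exponential polynomial. We characterise the ergodic cases, and show that no skewing function at all turns an extremal-$t$ process into a stationary ergodic one. With one latent variable the stationary processes form four explicit families. One of these, a limit of extremal skew-$t$ models, provides mixing fields on $\R^k$ with non-exchangeable pairs and explicit densities for any number of sites.
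\end{abstract}

\section{Introduction}

Max-stable processes are the limits of normalised pointwise maxima of independent random fields, and are standard models for spatial extremes \citep[Ch.~9]{dHF}. A continuous max-stable process with unit Fr\'echet margins can be written as
\begin{equation}\label{eq:U}
U(s)=\max_{i\ge1}R_i\,f_{Y_i}(s),\qquad s\in\R^k,
\end{equation}
where $(R_i,Y_i)$ are the points of a Poisson process with intensity $r^{-2}\der r\,\Lambda(\der y)$, the measure $\Lambda$ is $\sigma$-finite, and the spectral functions $f_y\ge0$ satisfy $\int f_y(s)\Lambda(\der y)=1$ \citep{dH}. At sites $s_1,\dots,s_d$ its distribution function is $e^{-V}$, with
\[
V(x_1,\dots,x_d)=\int\max_j\{f_y(s_j)/x_j\}\,\Lambda(\der y).
\]
The extremal coefficient $\theta_s(h)$ is the value $V(1,1)$ for the sites $s$ and $s+h$. When $U$ is stationary we put
\[
\chi(h)=2-\theta_0(h)=\int\min\{f_y(0),f_y(h)\}\,\Lambda(\der y)=\chi(-h).
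\]
Such a process is mixing if and only if $\chi(h)\to0$ as $\|h\|\to\infty$, and ergodic if and only if the average of $\chi$ over $[-r,r]^k$ tends to zero \citep{Stoev,KS,WRS,DK}.

The models in common use take $\Lambda$ to be Gaussian. Spectral functions proportional to $y_+^\nu$, where $y_+=\max(y,0)$, give the extremal Gaussian and extremal-$t$ processes \citep{Schlather,Opitz}. Those proportional to $e^y$ give the Brown--Resnick process \citep{KSdH}. In both cases every pair of sites is exchangeable, and the stationary extremal-$t$ process is not ergodic. \citet{BPS} replaced the Gaussian process by a skew-normal one and obtained the extremal skew-$t$ process, whose dependence is asymmetric and non-stationary. They observed numerically that $\theta_s(h)$ can approach two, and left ergodicity and mixing open. Likelihood methods were developed by \citet{BSS}, and \citet{ZSB} introduced a skewed Brown--Resnick process, again as a non-stationary model. This raises a basic question about the approach. Must asymmetry be paid for with non-stationarity, and can a skewed model decorrelate at long range?

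Earlier classifications fix the way in which a non-Gaussian variable may enter. \citet{Kab} described all stationary Poisson systems of paths $G(s)+T$, where $G$ is Gaussian and $T$ is a random level, and \citet{MS} studied vector-valued systems of this kind. \citet{EK} showed that spectral functions proportional to $\exp\ip Ts$ give a stationary process only when $T$ is normal. Neither setting contains a skew-normal process, in which the latent variable is multiplied by an arbitrary function of $s$. For $\nu<\infty$ there is a further obstacle. The max-stable process sees only the positive parts of the paths, and only after a random rescaling, so its stationarity is not visibly a property of $\Lambda$.

Here we treat all generating processes $G(s)+a(s)^\top T$, with any continuous loadings $a$ and any finite-dimensional latent vector $T$. We determine which of the resulting max-stable processes are stationary (Theorem~\ref{th:stat}) and which of those are ergodic (Theorem~\ref{th:erg}). For $\nu<\infty$ the Gaussian part is assumed to have non-singular covariance matrices. In that case a skewed probability law never gives a process that is both stationary and ergodic. Infinite latent measures, which arise as limits of skew-normal laws, do give such processes, and with one latent variable we list them all. The list contains a family that is stationary, mixing and asymmetric on $\R^k$ and has explicit densities.

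The remainder is arranged as follows. Section~\ref{sec:prelim} defines the generating measures and describes the stationary ones. Section~\ref{sec:spectral} contains the results on max-stable processes. Section~\ref{sec:models} gives the densities of the new ergodic models and relates them to the extremal skew-$t$ process. A Discussion follows, and the proofs are in the Appendix.

\section{Preliminary results on skew-Gaussian measures}\label{sec:prelim}

Let $\cC$ be the space of continuous real functions on $\R^k$. We write $S_hy=y(\cdot+h)$ and $M_\kappa y=\kappa y$, and use the same symbols for the induced maps on measures. The image of $\Lambda$ under $y\mapsto y+v$ is denoted by $\Lambda^v$. The words \emph{law} and \emph{independent} are also used for $\sigma$-finite measures, where they refer to image and product measures.

Throughout, $X$ is a centred stationary Gaussian process, and $W$ is a centred Gaussian process with stationary increments, $W(0)=0$ and variance $\sigma^2(s)$. Both have continuous paths.

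\subsection{The class of generating measures}

\begin{defi}\label{def:SG}
A non-zero measure $\Lambda$ on $\cC$ is \emph{skew-Gaussian with $p$ latent variables} if it is the law of
\begin{equation}\label{eq:Y}
Y(s)=G(s)+a(s)^\top T
\end{equation}
and
\begin{equation}\label{eq:tail}
\Lambda\{y(s)>x\}<\infty\qquad\text{for all }s\in\R^k,\ x\in\R.
\end{equation}
Here $G$ is a continuous Gaussian process with any mean and covariance, $a:\R^k\to\R^p$ is continuous, and $T$ is independent of $G$ with a $\sigma$-finite law on $\R^p$. The measure is \emph{regular} if $G$ can be chosen with a non-singular covariance matrix at every finite set of distinct sites.
\end{defi}

For $0<\nu<\infty$ and for $\nu=\infty$ respectively, the max-stable process \emph{generated} by a measure $\Lambda$ on $\cC$ is \eqref{eq:U} with
\begin{equation}\label{eq:f}
f_y(s)=y(s)_+^\nu/m(s),\qquad f_y(s)=e^{y(s)}/m(s),
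\end{equation}
where $m(s)$ is the $\Lambda$-integral of the numerator. We always assume that $m>0$ and that the supremum of the numerator over each compact set is integrable. Then $m$ and $U$ are continuous. For $\nu<\infty$, multiplying all paths by one positive continuous function changes neither $U$ nor the properties in Definition~\ref{def:SG}. We may therefore arrange that $m\equiv1$, and we then call $\Lambda$ \emph{normalised}.

The skew-normal process of \citet{BPS} is the case $p=1$ given by
\begin{equation}\label{eq:SN}
Y(s)=\{1-\delta(s)^2\}^{1/2}X(s)+\delta(s)X'',\qquad |\delta(s)|<1,
\end{equation}
where $X$ has unit variance and $X''$ is an independent standard normal variable conditioned to exceed $-\varepsilon$. More generally, suppose that a Gaussian law is reweighted by a function of $p$ jointly Gaussian statistics. Regression on these statistics gives \eqref{eq:Y}. This covers the unified skew-normal family \citep{AA} and every skew-symmetric perturbation \citep{Azz} with finitely many linear indices.

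For $\nu<\infty$, scale mixtures such as the skew-$t$ are covered too. If $\varrho>0$ has a finite moment of order $\nu$, then $\varrho G+a^\top T$ has the same exponent function as $G+a^\top T/\varrho$ under the law reweighted by $\varrho^\nu$.

\subsection{Stationary skew-Gaussian measures}

Because of the normalisation in \eqref{eq:f}, the relevant property is invariance up to a factor.

\begin{defi}
For $c\in\R^k$, a measure $\Lambda$ on $\cC$ is \emph{$c$-stationary} if $S_h\Lambda=e^{\ip ch}\Lambda$ for all $h\in\R^k$.
\end{defi}

An \emph{exponential polynomial} is a real function that is a finite sum of terms $P(s)e^{\ip\lambda s}$, with $P$ a complex polynomial and $\lambda\in\mathbb C^k$.

\begin{theo}[Structure]\label{th:struct}
A skew-Gaussian measure with $p$ latent variables is $c$-stationary if and only if it is the law of a process of one of the following types. In both, $Z$ takes values in a finite-dimensional shift-invariant space of exponential polynomials.
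\begin{enumerate}
\item[(I)] $Y=X+Z$, where $Z$ is independent of $X$ and has a $c$-stationary law $Q$.
\item[(II)] $Y=W-L\sigma^2/2+Z$, where $L>0$ and $(L,Z)$ is independent of $W$. The law $Q$ of $(L,Z)$ is such that $(L,S_hZ)$ has law $e^{\ip ch}Q$ and $(L,Z+u)$ has law $e^{Lu}Q$, for all $h\in\R^k$ and $u\in\R$.
\end{enumerate}
The measure $Q$ can be chosen to be carried by an affine space of dimension at most $p$.

Proof in Appendix~\ref{ap:struct}.
\end{theo}

The last condition in (II) says that $Z(0)$ has density $e^{-Lt}$ on $\R$, given $L$ and $Z-Z(0)$. Regularity is not needed in Theorem~\ref{th:struct}.

Although the loadings and the covariance in \eqref{eq:Y} are arbitrary, stationarity thus separates $Y$ into a classical Gaussian system and a finite-dimensional one. For $a\equiv1$ and $c=0$ the two types correspond to the first and third families of \citet[Theorem~1.1]{Kab}. That theorem also treats intensities that violate \eqref{eq:tail}, and it is proved by way of convolution equations for the margins. Our argument instead finds all directions in which $\Lambda$ obeys a Cameron--Martin formula. These directions do not depend on the representation \eqref{eq:Y}, so the shifts must preserve them.

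\section{Spectral representation of stationary and ergodic processes}\label{sec:spectral}

To use Theorem~\ref{th:struct} when $\nu<\infty$, we must first recover $\Lambda$ from $U$.

\begin{theo}[Identifiability]\label{th:id}
Let $\nu<\infty$, and let $\Lambda$ and $\Lambda'$ be normalised measures that generate max-stable processes with the same law.
\begin{enumerate}
\item[(a)] If each is absolutely continuous with respect to some regular skew-Gaussian measure, then there is $\kappa>0$ such that $\Lambda'$ and $\kappa^{-\nu}M_\kappa\Lambda$ give the same law to $y_+$ on the set $\{y_+\not\equiv0\}$.
\item[(b)] If both are regular skew-Gaussian measures, then $\Lambda'=\kappa^{-\nu}M_\kappa\Lambda$.
\end{enumerate}
Proof in Appendix~\ref{ap:id}.
\end{theo}

Conversely, $\Lambda$ and $\kappa^{-\nu}M_\kappa\Lambda$ always generate the same process. For probability measures (b) forces $\kappa=1$. A regular extremal skew-$t$ process with given $\nu$ therefore determines the whole law of its normalised skew-normal process, including the negative part.

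From now on, spectral functions are written up to a constant factor.

\begin{theo}[Stationarity]\label{th:stat}
Let $U$ be generated by a skew-Gaussian measure $\Lambda$.
\begin{enumerate}
\item[(a)] Let $\nu<\infty$ and let $\Lambda$ be regular. Then $U$ is stationary if and only if, after multiplication of the paths by a positive continuous function, $\Lambda$ is of type (I) or (II) for some $c\in\R^k$. The spectral function is then $e^{-\ip cs}\,Y(s)_+^\nu$.
\item[(b)] Let $\nu=\infty$. Then $U$ is stationary if and only if it has a spectral function
\[
\exp\{W(s)-\sigma^2(s)/2+Z(s)\},
\]
where $Z$ is a random element of a finite-dimensional shift-invariant space of exponential polynomials, independent of $W$, and $e^Z$ is itself a spectral function of a stationary max-stable process.
\end{enumerate}
Proof in Appendix~\ref{ap:stat}.
\end{theo}

\begin{theo}[Ergodicity]\label{th:erg}\leavevmode
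\begin{enumerate}
\item[(a)] Let $\nu<\infty$, and let $\Lambda$ be any probability measure that is absolutely continuous with respect to a regular skew-Gaussian measure. If $U$ is stationary, then it is not ergodic.
\item[(b)] A stationary process in Theorem~\ref{th:stat} fails to be ergodic if and only if $Z$ is a bounded function on a set of positive measure and, when the representation involves $W$, the function $\sigma^2$ is bounded.
\end{enumerate}
Proof in Appendix~\ref{ap:erg}.
\end{theo}

Part (a) includes every regular extremal skew-$t$ process. It also includes every reweighting of a regular Gaussian law, however many indices the skewing function has. No change of slant function, correlation function or skewing mechanism can therefore remove the non-ergodicity of the extremal-$t$ process while keeping stationarity. By part (b), infinite latent measures can.

For one latent variable, the setting of \citet{BPS} and \citet{ZSB}, the classification is fully explicit.

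\begin{cor}[One latent variable]\label{cor:one}
Let $p=1$ in Theorem~\ref{th:stat}. For $\nu<\infty$ the stationary processes have one of the spectral functions
\begin{align*}
\text{(A)}\quad&\{X(s)+T\}_+^\nu, && T\text{ with any law},\\
\text{(B)}\quad&e^{-\ip\beta s}\{T+W(s)-\sigma^2(s)/2+\ip\beta s\}_+^\nu, && T\sim e^{-t}\der t\text{ on }\R,\\
\text{(C)}\quad&e^{\gamma\ip bs}\{\mu+X(s)-Te^{\ip bs}\}_+^\nu, && T\sim t^{\gamma-1}\der t\text{ on }(0,\infty),
\end{align*}
where $\beta,b\in\R^k$, $b\ne0$, $\mu\in\R$, $\gamma>0$, and $T$ is independent of the Gaussian process. For $\nu=\infty$ they have the spectral function
\[
\text{(D)}\quad\exp\{W(s)-\sigma^2(s)/2+\gamma\ip bs-T(e^{\ip bs}-1)\},\qquad T\sim\mathrm{Gamma}(\gamma,1),
\]
where now $b=0$ is allowed. All these processes are stationary. Family (A) is never ergodic, and (C) always is. Families (B) and (D) are ergodic unless $\sigma^2$ is bounded and $\beta=0$, respectively $b=0$. A skewed Brown--Resnick process, generated by a skew-normal process with $\nu=\infty$, is stationary only if it is a Brown--Resnick process.

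Proof in Appendix~\ref{ap:one}.
\end{cor}

Family (D) multiplies a Brown--Resnick spectral function by that of a moving maximum with a log-gamma shape. Both factors are classical, and the point is that nothing else occurs. We have not found (B) or (C) in the literature.

\section{Inference for the ergodic models}\label{sec:models}

\subsection{The extremal gamma-normal process}

We call (B) the \emph{extremal gamma-normal} process. The reason is that, under the probability measure $f_y(0)\Lambda(\der y)$,
\begin{equation}\label{eq:extfun}
\frac{f_Y(s)}{f_Y(0)}=e^{-\ip\beta s}\left\{1+\frac{W(s)-\sigma^2(s)/2+\ip\beta s}{T}\right\}_+^\nu,\qquad T\sim\mathrm{Gamma}(\nu+1,1).
\end{equation}
This law is the input needed for exact simulation by the method of \citet{DEO}.

Fix distinct sites $s_1,\dots,s_d$. For each $j$, let $\Sigma_j$ be the covariance matrix of $\{W(s_i)-W(s_j)\}_{i\ne j}$, assumed non-singular. Let $z_j$ and $\mu_j$ be the vectors with entries
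\[
z_{ij}=\left(\frac{x_i}{x_j}e^{\ip\beta{s_i-s_j}}\right)^{1/\nu},\qquad
\mu_{ij}=\ip\beta{s_i-s_j}-\frac{\sigma^2(s_i-s_j)}2,\qquad i\ne j.
\]
We write $\Phi_{d-1}(\cdot\,;\Sigma)$ and $\phi_{d-1}(\cdot\,;\Sigma)$ for the centred normal distribution function and density, and $\partial_J$ for the mixed derivative in the coordinates $J$.

\begin{prop}\label{pr:B}
Let $U$ be an extremal gamma-normal process and let $T\sim\mathrm{Gamma}(\nu+1,1)$.
\begin{enumerate}
\item[(a)] The exponent function is
\begin{equation}\label{eq:VB}
V(x)=\sum_{j=1}^d x_j^{-1}\,\E\,\Phi_{d-1}\{T(z_j-\mathbf 1)-\mu_j;\Sigma_j\}.
\end{equation}
For $j\in J\subseteq\{1,\dots,d\}$,
\begin{equation}\label{eq:dVB}
-\partial_JV(x)=x_j^{-2}\prod_{i\in J\setminus\{j\}}\frac{z_{ij}}{\nu x_i}\;
\E\left[T^{|J|-1}(\partial_{J\setminus\{j\}}\Phi_{d-1})\{T(z_j-\mathbf 1)-\mu_j;\Sigma_j\}\right].
\end{equation}
\item[(b)] $U$ is mixing if and only if $\sigma^2(h)+|\ip\beta h|\to\infty$ as $\|h\|\to\infty$.
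\item[(c)] The pair $\{U(0),U(h)\}$ is exchangeable if and only if $\ip\beta h=0$.
\item[(d)] If $\beta=0$, then $V(1,\dots,1)$ equals its Brown--Resnick value for every set of sites and every $\nu$. For any $\beta$, \eqref{eq:VB} tends to the Brown--Resnick exponent function as $\nu\to\infty$.
\end{enumerate}
Proof in Appendix~\ref{ap:props}.
\end{prop}

As in the extremal-$t$ model, each term of \eqref{eq:VB} is a one-dimensional mixture of normal probabilities. Formula \eqref{eq:dVB} supplies the derivatives that enter full, composite and censored likelihoods. It also gives the angular density on each face of the simplex, on letting $x_i\to0$ for $i\notin J$ \citep{CT}. On the interior the angular density is
\[
x_1^{-2}\prod_{i=2}^d\frac{z_{i1}}{\nu x_i}\;
\frac{\phi_{d-1}(\mu_1;\Sigma_1)}{\Gamma(\nu+1)}\int_0^\infty t^{\nu+d-1}e^{-u_2t^2/2-u_1t}\,\der t,
\]
where $u_2=(z_1-\mathbf1)^\top\Sigma_1^{-1}(z_1-\mathbf1)$ and $u_1=1-\mu_1^\top\Sigma_1^{-1}(z_1-\mathbf1)$. For $u_2>0$ the integral is expressible by a parabolic cylinder function, so no multivariate integration is needed.

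For example, take $\sigma^2(h)=\|h/\lambda\|^\xi$ with $0<\xi<2$, and $\beta\ne0$. The resulting field is stationary and mixing, and $U(-\cdot)$ does not have the law of $U$.

\subsection{Relation to the extremal skew-$t$ process}

Consider (C) with $\gamma=1$ and $\mu=0$. Let $\Sigma$ be the covariance matrix of $X$ at the sites, and let $g=(e^{\ip b{s_j}})_j$. Completing the square in $\int_0^\infty\phi_d(y+tg;\Sigma)\der t$ shows that $\{Y(s_j)\}_j$ has density proportional to
\[
\exp\{-y^\top(\Sigma^{-1}-\alpha\alpha^\top)y/2\}\,\Phi(\alpha^\top y),\qquad
\alpha=-\Sigma^{-1}g/(g^\top\Sigma^{-1}g)^{1/2}.
\]
This is the skew-normal form with a singular precision matrix. The next result shows how such limits arise, and identifies exactly when the extremal coefficient of the model \eqref{eq:SN} approaches two.

\begin{prop}\label{pr:lim}
Let $\nu<\infty$ and let $U$ be generated by \eqref{eq:SN}, with $\E\{X(0)X(h)\}\to0$ as $\|h\|\to\infty$.
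\begin{enumerate}
\item[(a)] For fixed $s$ and $\|h_n\|\to\infty$, we have $\theta_s(h_n)\to2$ if and only if $\varepsilon\le0$ and $\delta(s+h_n)\to-1$.
\item[(b)] Let $\varepsilon=0$ and $\delta(s)=-(1+e^{-2\ip bs})^{-1/2}$. As $\ip bh\to\infty$, the finite-dimensional laws of $U(\cdot+h)$ converge to those of (C) with $\gamma=1$ and $\mu=0$.
\end{enumerate}
Moreover, every finite-dimensional law \eqref{eq:VB} is a limit of extremal skew-$t$ laws with the same $\nu$.

Proof in Appendix~\ref{ap:props}.
\end{prop}

\section{Discussion}

For probability laws and $\nu<\infty$, skewing cannot deliver stationarity and ergodicity together. Both become available on the boundary of the extremal skew-$t$ family, where the latent measure is infinite. With one latent variable, (B) and (C) are the only possibilities. Family (B) looks the more useful for spatial data, since it accepts any variogram and describes asymmetry by a single vector.

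The results have three limitations. Theorem~\ref{th:id} needs a non-degenerate Gaussian part: without one, the paths can be rescaled individually without changing $U$. For $p\ge2$, Theorem~\ref{th:struct} reduces the problem to relatively invariant measures for a linear action in finite dimension, but does not enumerate those measures. Finally, with infinitely many latent variables further stationary processes exist, such as those driven by L\'evy processes \citep{EKL}, and only Theorems~\ref{th:id}(a) and \ref{th:erg}(a) go beyond finite $p$. We have not assessed how well the new families fit data.

\appendix
\section{Proofs}

\subsection{Three lemmas}

We use the following standard facts \citep[Ch.~2]{Bog}. A continuous centred Gaussian process $G$ has a Cameron--Martin space $H\subset\cC$, whose reproducing kernel is the covariance of $G$. There is an isometry $g\mapsto\hat g$ from $H$ onto the closed linear span of $G$ in $L^2$, with $g(s)=\E\{\hat gG(s)\}$. The law of $G+g$ has density $\exp(\hat g-\|g\|^2/2)$ with respect to that of $G$.

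Let $\Lambda$ be skew-Gaussian with $p$ latent variables. A \emph{splitting} of $\Lambda$ is a representation $Y=G+Z$ with the following properties.
\begin{itemize}
\item $G$ is continuous, centred and Gaussian, and $Z$ is independent of $G$ with law $Q$.
\item The affine hull $A=z_0+D$ of the support of $Q$ is finite-dimensional.
\item $D\cap H=\{0\}$.
\end{itemize}
Since $\Pr\{G(s)\ge0\}\ge1/2$, condition \eqref{eq:tail} gives
\begin{equation}\label{eq:Qtail}
Q\{z(s)>x\}<\infty\qquad\text{for all }s,x.
\end{equation}
In particular $Q$ is locally finite. Let $\cA$ be the set of $\Lambda$-almost everywhere limits of functionals $y\mapsto c_0+\sum_{i\le n}c_iy(s_i)$. It depends only on $\Lambda$.

\begin{lem}\label{lem:split}
There is a splitting with $\dim A\le p$. For every splitting:
\begin{enumerate}
\item[(a)] there is a measurable $\zeta:\cC\to A$ such that $\zeta(G+z)=z$ almost surely for each $z\in A$, so that $Z$ and $G$ are functions of $Y$;
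\item[(b)] $\cA$ consists of the functions $\hat g+\varphi(Z)$, with $g\in H$ and $\varphi$ affine on $A$;
\item[(c)] if $v\notin H+D$, then $\Lambda^v$ and $\Lambda$ are mutually singular.
\end{enumerate}
\end{lem}

\begin{proof}
In \eqref{eq:Y}, move the mean of $G$ into the latent term. That term then lies in an affine space $z_0+D$ of dimension at most $p$. Take an orthonormal basis $g_1,\dots,g_r$ of $D\cap H$, and move $\sum\hat g_ig_i$ into the latent term too. The remaining Gaussian process is independent of the $\hat g_i$ and has Cameron--Martin space $H\ominus(D\cap H)$. This gives a splitting.

Now take any splitting, and any finite-dimensional space $D'\subset\cC$ with $D'\cap H=\{0\}$. As $F$ ranges over the finite linear combinations of evaluations, the pairs $(F|_{D'},F(G))$ are dense in the product of the dual of $D'$ and the closed span of $G$. Indeed, if $(e,\hat g)$ annihilates all of them, then $e(s)+g(s)=0$ for all $s$, so $e=g=0$. Passing to a subsequence, for any linear form $\varphi$ on $D'$ and any $g\in H$ we find $F_n$ with
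\[
F_n\to\varphi\ \text{ on }D',\qquad F_n(G)\to\hat g\ \text{ almost surely}.
\]

For (a), take $D'=D$ and $g=0$, let $\varphi$ run through coordinates on $D$, and use $\lim F_n(y-z_0)$. For (c), take $D'=D+\R v$, $g=0$, $\varphi=0$ on $D$ and $\varphi(v)=1$. Then $F_n(y-z_0)$ tends to $0$ under $\Lambda$ and to $1$ under $\Lambda^v$.

The same approximation shows that $\hat g+\varphi(Z)\in\cA$. Conversely, suppose that $c_n+F_n(Z)+F_n(G)$ converges almost everywhere. For $Q$-almost every $z$, the normal variables $c_n+F_n(z)+F_n(G)$ converge almost surely. Hence their means converge and $F_n(G)$ converges in $L^2$. The set of $z\in A$ at which the means converge is an affine space of full $Q$-measure, so it is $A$. This proves (b).
\end{proof}

Let $N$ be the set of $v\in\cC$ for which there are $\ell_v\in\cA$ and $q(v)\in\R$ such that
\begin{equation}\label{eq:CM}
\Lambda^{tv}=\exp\{t\ell_v-t^2q(v)/2\}\,\Lambda\qquad\text{for all }t\in\R.
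\end{equation}
The objects $N$, $\ell$ and $q$ are determined by $\Lambda$, and do not change if $\Lambda$ is multiplied by a constant.

\begin{lem}\label{lem:N}\leavevmode
\begin{enumerate}
\item[(a)] $N$ is a linear space, $v\mapsto\ell_v$ is linear and $q$ is a quadratic form. For every splitting, $N=H\oplus(N\cap D)$. For $g\in H$ and $e\in N\cap D$ we have $\ell_g=\hat g$ and $q(g+e)=\|g\|^2+q(e)$, and $\ell_e$ is an affine function of $Z$.
\item[(b)] $q\ge0$. Its null space $N_0$ is either $\{0\}$ or spanned by a strictly positive function $v$, for which $\ell_v>0$ almost everywhere.
\item[(c)] There is a splitting with $\dim A\le p$ and $N\cap D=N_0$. We call a splitting with $N\cap D=N_0$ \emph{reduced}.
\end{enumerate}
\end{lem}

\begin{proof}
(a) By Lemma~\ref{lem:split}(c), each $v\in N$ has the form $g+e$ with $g\in H$ and $e\in D$. By Lemma~\ref{lem:split}(a), \eqref{eq:CM} can be read as an identity between the laws of $(G+tg,Z+te)$ and $(G,Z)$. Write $\ell_v=\hat g'+\varphi(Z)$. Comparing the conditional laws of $G$ given $Z$ shows that $g'=g$. Hence $g+e\in N$ if and only if
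\begin{equation}\label{eq:CMQ}
Q^{te}=\exp\{t\varphi_e-t^2q(e)/2\}\,Q\qquad\text{for all }t,
\end{equation}
for some affine $\varphi_e$ and real $q(e)$. In that case $\ell_{g+e}=\hat g+\varphi_e(Z)$ and $q(g+e)=\|g\|^2+q(e)$.

Let $D_0=N\cap D$. For $e,e'\in D_0$ put $B(e,e')=\varphi_{e'}(z+e)-\varphi_{e'}(z)$, which does not depend on $z$. Applying \eqref{eq:CMQ} twice shows that $e+e'\in D_0$, with
\[
\varphi_{e+e'}=\varphi_e+\varphi_{e'},\qquad q(e+e')=q(e)+q(e')+2B(e,e').
\]
Closure under scalar multiples is immediate from \eqref{eq:CMQ}. Thus $D_0$ is a linear space, $B$ is symmetric and bilinear, and $B(e,e)=q(e)$.

(b) Choose a complement $D_1$ of $D_0$ in $D$, and write $z=z_0+e+w$ with $e\in D_0$ and $w\in D_1$. By \eqref{eq:CMQ}, the locally finite measure $\exp\{q(e)/2+\varphi_e(z_0+w)\}Q$ is invariant under translations in $D_0$. Therefore
\begin{equation}\label{eq:Qform}
Q(\der e,\der w)=\exp\{-q(e)/2-\varphi_e(z_0+w)\}\,\der e\,Q_1(\der w)
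\end{equation}
for some measure $Q_1\ne0$.

Fix $s$ and a non-zero $v\in D_0$ with $v(s)\ge0$. By \eqref{eq:Qtail} and Fubini's theorem, the density in \eqref{eq:Qform} is integrable along the half-line $\{e+tv:t>0\}$ for almost every $(e,w)$. This excludes $q(v)<0$. Since one of $\pm v$ is always non-negative at $s$, we get $q\ge0$.

If $q(v)=0$, then $B(v,\cdot)=0$. The density along the half-line is then proportional to $\exp\{-t\varphi_v(z)\}$, so $\varphi_v>0$ almost everywhere. If also $v(s)=0$, the same argument applies to $-v$, which is a contradiction. So a non-zero element of $N_0$ vanishes nowhere. It follows that $\dim N_0\le1$, and that a generator has constant sign.

(c) Start from a splitting with $\dim A\le p$. Write $D_0=N_0\oplus D_0'$ and $e=u+e'$ accordingly. By \eqref{eq:Qform}, given $(u,w)$ the component $e'$ is normal, with precision $q$ and a mean $\bar e(w)$ that is affine in $w$. So $e'-\bar e(w)$ is a centred normal vector independent of $(u,w)$. Move it into $G$. The new Cameron--Martin space is $H\oplus D_0'$, and the new latent term is $z_0+u+w+\bar e(w)$. Its direction space meets $N$ exactly in $N_0$, so this is a reduced splitting.
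\end{proof}

\begin{lem}\label{lem:lift}
Let $G+Z$ be a reduced splitting with $N_0=\R v$, and let $\xi$ belong to the closed linear span of $G$. Then there is a reduced splitting with Gaussian part $G^*=G-\xi v$ and no larger $\dim A$.
\end{lem}

\begin{proof}
Put $L=\varphi_v$ and $g^*(s)=\E\{\xi G^*(s)\}$. We have $Q^{tv}=e^{tL}Q$ and $L(z+v)=L(z)$. For measurable $\psi\ge0$, Gaussian tilting gives
\begin{align*}
\int\E\,\psi(G^*+z+\xi v)\,Q(\der z)&=\int\E\{e^{L(z)\xi}\psi(G^*+z)\}\,Q(\der z)\\
&=\int\E\,\psi\{G^*+z+L(z)g^*\}\,e^{L(z)^2\E\xi^2/2}\,Q(\der z).
\end{align*}
The Cameron--Martin space of $G^*$ is $\{g-\E(\hat g\xi)v:g\in H\}$. It is a complement of $\R v$ in $N$ and contains $g^*$. Since $g^*\in N$ and $N\cap D=\R v$, the direction space of $Z+L(Z)g^*$ meets $N$ exactly in $\R v$.
\end{proof}

\subsection{Proof of Theorem \ref{th:struct}}\label{ap:struct}

\emph{Sufficiency.} This is clear for type (I). For type (II) we adapt the tilting argument of \citet{KSdH}. Put $W_h=S_hW-W(h)$ and $\eta=W(h)-L\sigma^2(h)/2$, so that
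\[
S_hY=W_h-L\{S_h\sigma^2-\sigma^2(h)\}/2+S_h(Z+\eta).
\]
Given $W$, $L$ and $Z-Z(0)$, the variable $Z(0)$ has density $e^{-Lt}$. Replacing $Z+\eta$ by $Z$ therefore introduces the weight $e^{L\eta}$. This weight is a Cameron--Martin density, and it adds $L\{\sigma^2(s+h)-\sigma^2(s)-\sigma^2(h)\}/2$ to $W_h(s)$. Hence $S_hY$ has the law of $W_h-L\sigma^2/2+S_hZ$, which is $e^{\ip ch}\Lambda$.

\emph{Necessity.} Let $\Lambda$ be $c$-stationary. The set $\cA$ is stable under composition with shifts. Applying a shift to \eqref{eq:CM} gives
\begin{equation}\label{eq:equiv}
S_hN=N,\qquad q(S_hv)=q(v),\qquad \ell_v\circ S_h=\ell_{S_{-h}v}.
\end{equation}
Take a reduced splitting $G+Z$ with $\dim A\le p$.

\emph{Step 1: choice of the Gaussian part.} If $N_0=\{0\}$, then $H=N$. By \eqref{eq:equiv} the shifts act unitarily on $H$, so $G$ is stationary.

Otherwise $N_0=\R v$ is shift-invariant, and we may take $v(s)=e^{\ip bs}$ for some $b\in\R^k$. Put $\Delta(s,t)=G(s)/v(s)-G(t)/v(t)$. The functionals $g\mapsto g(s)/v(s)-g(t)/v(t)$ vanish on $v$. They are therefore defined on the Hilbert space $(N/\R v,q)\cong H$, and their inner products are the covariances of $\Delta$. The shifts act unitarily on this space. Hence, as processes in $(s,t)$,
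\begin{equation}\label{eq:Delta}
v(h)\Delta(s+h,t+h)\overset{d}{=}\Delta(s,t).
\end{equation}

Suppose that $b\ne0$. Then $v(b)>1$, and the $L^2$ norm of $\Delta(s+nb,t+nb)$ decays like $v(b)^{-n}$. So $G(s+nb)/v(s+nb)$ converges in $L^2$ to a limit $\xi$ that does not depend on $s$. The process
\[
G(s)-\xi v(s)=v(s)\lim_n\Delta(s,s+nb)
\]
is stationary by \eqref{eq:Delta}. By Lemma~\ref{lem:lift} we may take it as the Gaussian part.

Suppose that $b=0$. Then $W=G-G(0)$ has stationary increments by \eqref{eq:Delta}. By Lemma~\ref{lem:lift} we may take $W$ as the Gaussian part.

\emph{Step 2: stationary Gaussian part.} Let $K_s$ be the covariance function $\E\{G(s)G(\cdot)\}$. By Lemma~\ref{lem:N}(a), $G(s)=\ell_{K_s}$ as functions of $Y$. Since $S_{-h}K_s=K_{s+h}$, \eqref{eq:equiv} gives $G(s)\circ S_h=G(s+h)$ almost everywhere. By continuity of the paths, $Z=Y-G$ satisfies $Z\circ S_h=S_hZ$ almost everywhere. So the law of $Z$ is $c$-stationary, and we have type (I).

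\emph{Step 3: Gaussian part $W$.} Here $v\equiv1$. The variable $L=\ell_1$ is positive, and $L\circ S_h=L$ by \eqref{eq:equiv}. The covariance is $K_s(t)=\{\sigma^2(s)+\sigma^2(t)-\sigma^2(t-s)\}/2$, so
\[
S_{-h}K_s=K_{s+h}-K_h+\tfrac12\{\sigma^2(s)+\sigma^2(h)-\sigma^2(s+h)\}.
\]
By \eqref{eq:equiv} and the linearity of $\ell$,
\[
W(s)\circ S_h=W(s+h)-W(h)+\tfrac12L\{\sigma^2(s)+\sigma^2(h)-\sigma^2(s+h)\}.
\]
Redefine $Z=Y-W+L\sigma^2/2$. The pair $(L,Z)$ is an affine function of the latent term of the splitting. It is therefore independent of $W$ and lies in an affine space of dimension at most $p$. Let $Q$ now denote its law. By \eqref{eq:CMQ}, the pair $(L,Z+u)$ has law $e^{Lu}Q$. The last display gives
\[
(L,Z)\circ S_h=(L,S_h(Z+\eta)),\qquad \eta=W(h)-L\sigma^2(h)/2.
\]
The left side has law $e^{\ip ch}Q$. On the right, replacing $Z+\eta$ by $Z$ introduces the weight $e^{L\eta}$, whose mean over $W$ is one. So $(L,S_hZ)$ has law $e^{\ip ch}Q$, and we have type (II).

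\emph{Step 4: exponential polynomials.} In both types, the support of the law of $Z$ is shift-invariant and spans a finite-dimensional space. On that space $S_s=\exp(\sum s_iJ_i)$ for commuting matrices $J_i$. Hence each of its elements $z(s)=(S_sz)(0)$ is an exponential polynomial.\qed

\subsection{Proof of Theorem \ref{th:id}}\label{ap:id}

(a) Let $\Pi$ be the image of $\nu r^{-\nu-1}\der r\,\Lambda(\der y)$ under $(r,y)\mapsto ry$, and define $\Pi'$ from $\Lambda'$ in the same way. On $\{y_+\not\equiv0\}$, the law of $y_+$ under $\Pi$ is the exponent measure of $U^{1/\nu}$. This is determined by the law of $U$ \citep[Ch.~9]{dHF}. So $\Pi$ and $\Pi'$ agree on all events that depend only on $y_+$ and exclude $y_+\equiv0$. We recover $r$ from $ry_+$ by a law of large numbers, as in the classical proofs that differently scaled Gaussian measures are singular.

Let $(G,a)$ and $(G',a')$ represent the two dominating measures. Consider closed balls $B$ with rational centre and positive rational radius. For each such ball, choose recursively finite linear combinations $F_1,F_2,\dots$ of evaluations at points of $B$ such that:
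\begin{itemize}
\item each $F_n$ annihilates $\E G$, $\E G'$ and all components of $a$ and $a'$;
\item the $F_n(G)$ are uncorrelated with unit variance;
\item the $F_n(G')$ are uncorrelated.
\end{itemize}
This is possible because each step imposes finitely many linear constraints, and regularity allows the normalisation. Put
\[
R_B(y)^2=\limsup_n\frac1n\sum_{i\le n}F_i(y)^2 .
\]
Then $R_B=1$ holds $\Lambda$-almost everywhere, by the strong law. Also $R_B$ is $\Lambda'$-almost everywhere equal to a constant $\kappa_B\in[0,\infty]$, by Kolmogorov's zero--one law.

Call $B$ \emph{good} if the event $\mathcal E_B=\{y>0\text{ on }B\}$ has positive $\Pi$-measure, or equivalently positive $\Pi'$-measure. Since $m>0$ and the paths are continuous, the interiors of the good balls cover $\R^k$. On $\mathcal E_B$, the functionals $R_{B'}$ with $B'\subseteq B$ depend only on $y_+$.

Let $B$ be good and $B'\subseteq B$. The relation $0<R_B=R_{B'}<\infty$ holds $\Pi$-almost everywhere on $\mathcal E_B$, and hence $\Pi'$-almost everywhere on $\mathcal E_B$. Thus $0<\kappa_B=\kappa_{B'}<\infty$. By connectedness of $\R^k$, all good balls have the same constant $\kappa$.

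Enumerate the good balls, and let $R(y)=R_B(y)$ for the first one on which $y>0$. This is a function of $y_+$, defined almost everywhere on $\{y_+\not\equiv0\}$. There, $R(ry)=r$ for $\Lambda$-almost every $y$, and $R(ry)=\kappa r$ for $\Lambda'$-almost every $y$. For a measurable set $\mathcal E$ of non-zero functions, compute the $\Pi$- and $\Pi'$-measures of $\{R>1,\ y_+/R\in\mathcal E\}$. The result is
\[
\Lambda(y_+\in\mathcal E)=\kappa^\nu\Lambda'(y_+/\kappa\in\mathcal E),
\]
which is the assertion.

(b) At distinct sites $s_1,\dots,s_d$, a regular skew-Gaussian measure has a density
\[
\phi_d(y;\Sigma)\int\exp(y^\top\Sigma^{-1}z-z^\top\Sigma^{-1}z/2)\,Q(\der z),
\]
where $Q$ is the law of $\E G+a^\top T$ at these sites. By \eqref{eq:tail} this density is finite almost everywhere. The set on which a Laplace transform is finite is convex, so the density is finite everywhere, and hence real-analytic. By (a), the densities of $\Lambda'$ and $\kappa^{-\nu}M_\kappa\Lambda$ agree on $(0,\infty)^d$. They therefore agree on $\R^d$. Both measures are finite on the sets $\{y(0)>-n\}$, which increase to $\cC$, so they coincide.\qed

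\subsection{Proof of Theorem \ref{th:stat}}\label{ap:stat}

(a) If $\Lambda$ is $c$-stationary, then $m(s)=m(0)e^{\ip cs}$, and the exponent function is invariant under a common shift of the sites.

Conversely, let $U$ be stationary and $\Lambda$ normalised. The process $U(\cdot+h)$ is generated by $S_h\Lambda$, which is also regular and normalised. Theorem~\ref{th:id}(b) gives $S_h\Lambda=\kappa(h)^{-\nu}M_{\kappa(h)}\Lambda$. In particular
\[
\kappa(h)^{-\nu}=\Lambda\{y(h)>0\}/\Lambda\{y(0)>0\},
\]
so $\kappa$ is uniquely determined and measurable. Composing two shifts shows that it is multiplicative. Hence $\kappa(h)^{-\nu}=e^{\ip ch}$ for some $c$. The law of $Y(s)/\kappa(s)$ is then $c$-stationary, and Theorem~\ref{th:struct} applies.

(b) Let $\Lambda^*$ be the law of $Y-\log m+T_0$, where $T_0\sim e^{-t}\der t$ on $\R$ is independent of $Y$. It is skew-Gaussian with $p+1$ latent variables, and $\Lambda^*\{y(s)>x\}=e^{-x}$. It is also the exponent measure of $\log U$. So $U$ is stationary if and only if $\Lambda^*$ is $0$-stationary.

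Adding $u$ to the paths multiplies $\Lambda^*$ by $e^u$. Thus the constant function $1$ lies in $N_0$, with $\ell_1=1$. If $U$ is stationary, Step~3 of Appendix~\ref{ap:struct} therefore gives type (II) with $L=1$. The latent term there has the form $T_0+Z$, where $Z(0)=0$ and $Z$ is independent of $T_0$. The law of $Z$ is a probability, because $\Lambda^*\{y(0)>0\}=1$. Shift-invariance of the law of $T_0+Z$ says exactly that $e^Z$ generates a stationary max-stable process. The converse follows from the sufficiency part of Theorem~\ref{th:struct}.\qed

\subsection{Proof of Theorem \ref{th:erg}}\label{ap:erg}

Suppose first that $\Lambda$ is shift-invariant, and that $\Lambda\{y(0)>x\}<\infty$. By the mean ergodic theorem, the averages over $[-r,r]^k$ of
\[
\chi_x(h)=\Lambda\{y(0)>x,\ y(h)>x\}
\]
converge to $\int\psi_x^2\,\der\Lambda$. Here $\psi_x$ is the projection of the indicator of $\{y(0)>x\}$ onto the invariant functions in $L^2(\Lambda)$. If $\Lambda$ is a probability, this limit is at least $\Lambda\{y(0)>x\}^2$. For $\nu<\infty$ we also have
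\begin{equation}\label{eq:chi}
\chi(h)=\frac1{m(0)}\int_0^\infty\chi_x(h)\,\nu x^{\nu-1}\der x .
\end{equation}

(a) Normalise $\Lambda$, and apply Theorem~\ref{th:id}(a) to $\Lambda$ and $S_h\Lambda$. Both give the same finite positive mass to $\{y_+\not\equiv0\}$, so $\kappa=1$. Hence $Y_+$ is a stationary process on a probability space. Apply the preceding paragraph to its law. By \eqref{eq:chi}, the averages of $\chi$ do not tend to zero.

(b) Let $\Lambda$ be the measure of type (I) or (II) given by Theorem~\ref{th:stat}. For $\nu=\infty$ take $\Lambda=\Lambda^*$ and absorb $T_0$ in $Z$. In that case $c=0$ and $\chi=\chi_0$.

Suppose that $c\ne0$. The set $\{\sup|Z|\le M\}$ is shift-invariant and has finite $Q$-measure, so it is null. Moreover,
\[
\chi(h)\le\int f_y(0)\mathbf 1\{y(h)>0\}\,\Lambda(\der y),\qquad
\Lambda\{y(h)>0\}=e^{\ip ch}\Lambda\{y(0)>0\}.
\]
Thus $\chi(h)\to0$ as $\ip ch\to-\infty$, and by symmetry as $|\ip ch|\to\infty$. So $U$ is ergodic, in agreement with the statement.

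Now let $c=0$, and assume the boundedness conditions. In type (I), regularity implies $X\not\equiv0$. For large $M$,
\[
\chi_1(h)\ge Q(\sup|Z|\le M)\Pr\{X(0)>M+1,\ X(h)>M+1\},
\]
and the averages of the right side have a positive limit. In type (II), adding constants to $Z$ preserves null sets. So the set $\{L\le M,\ 1<Z\le M\text{ on }\R^k\}$ has positive measure for large $M$. Then $\chi_1(h)$ is at least this measure times $\Phi(-M\sup\sigma/2)$. Since $\chi_x\ge\chi_1$ for $x\le1$, in both types $U$ is not ergodic.

Conversely, suppose that $U$ is not ergodic. By \eqref{eq:chi} and dominated convergence, or directly if $\nu=\infty$, some $\psi_x$ is non-zero. Weight the product measure of the representation by $\psi_x(Y)^2$ and normalise. This gives an absolutely continuous probability $P$ under which $Y$ is stationary. In particular $\{Y(h)\}_h$ is tight under $P$.

In type (II), suppose that $\sigma(h_n)\to\infty$. Under the product measure, the conditional probability of $|Y(h_n)|\le M$ given $(L,Z)$ is at most $M/\sigma(h_n)$. Absolute continuity then gives $P\{|Y(h_n)|\le M\}\to0$ for every $M$, contradicting tightness. So $\sigma^2$ is bounded.

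In either type, absolute continuity now shows that $\{Y(h)-Z(h)\}_h$ is tight under $P$. Hence so is $\{Z(h)\}_h$. Finitely many evaluations define a norm on the space in which $Z$ lives, so $\{S_hZ\}_h$ is tight in that space.

By the Jordan form, the orbit of a vector under a one-parameter linear group is either bounded or tends to infinity in one of the two time directions. Tightness excludes the second alternative almost surely, for the shifts along each coordinate axis. The vectors whose orbits are bounded along all $k$ axes form a shift-invariant subspace. On this subspace the $k$ commuting groups are bounded, and hence so is their product. Thus $Z$ is bounded $P$-almost surely, and so on a set of positive $Q$-measure.\qed

\subsection{Proof of Corollary \ref{cor:one}}\label{ap:one}

\emph{The case $\nu<\infty$.} The measure $Q$ is carried by a point or a line.

In type (II), the line must be in the direction of the constant functions. So $L$ is constant, and rescaling $Y$ makes $L=1$. Then $Z=T+z_0$ with $T\sim e^{-t}\der t$. Invariance of the line means that $S_hz_0-z_0$ is constant for each $h$. We may therefore take $z_0(s)=\ip\beta s$, and then $c=\beta$. This is (B).

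In type (I), the affine hull $A$ is shift-invariant. If it is a point, that point is a constant function and we have (A). If it is a line, its direction is an eigenfunction of the shifts, and so is proportional to some $e^{\ip bs}$.

If $b=0$, then $Z=T+\ip\beta\cdot$ as above. For $\beta=0$ the shifts act trivially, so $c=0$ and we have (A). For $\beta\ne0$, every translation multiplies the law of $T$ by a constant. By \eqref{eq:Qtail} this law is proportional to $e^{-\lambda t}\der t$ with $\lambda>0$. The computation in Lemma~\ref{lem:lift}, with $\xi=X(0)$, replaces $X$ by $W-\lambda\sigma^2/2$, where $W=X-X(0)$. After rescaling we have (B).

If $b\ne0$, the shifts are commuting affine maps of the line, and one of them is a non-trivial dilation. They have a common fixed point, which is a constant $\mu$. So $Z=\mu-Te^{\ip b\cdot}$, and dilation by $e^{\ip bh}$ multiplies the law of $T$ by $e^{\ip ch}$. Hence $c=-\gamma b$ for some real $\gamma$, and on each open half-line the law is a multiple of $|t|^{\gamma-1}\der t$. These multiples are not both zero. Local finiteness forces $\gamma>0$, which in turn excludes an atom at zero. Condition \eqref{eq:Qtail} excludes the negative half-line. This is (C).

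\emph{The case $\nu=\infty$.} Use the notation of Appendix~\ref{ap:stat}(b), so that $Z(0)=0$ and $\E e^{Z(s)}=1$. The law of $T_0+Z$ is carried by a space of dimension at most two. So the affine hull of the support of $Z$ is a point or a line, and it is invariant under $z\mapsto S_hz-z(h)$. A fixed point of these maps is a linear function. If $Z$ is deterministic it is therefore zero, and $U$ is Brown--Resnick.

Otherwise $Z=z_0+Ta$, with $a(s+h)-a(h)=e^{\ip bh}a(s)$ for some $b$.

If $b=0$, then $a$ is linear, and $z_0(s+h)-z_0(s)-z_0(h)$ is a multiple of $a(s)$ for each $h$. By symmetry it equals $-\lambda a(s)a(h)$ for some constant $\lambda$. So $z_0+\lambda a^2/2$ is linear. The identity $\E e^{Z(s)}=1$ now shows that $T$ is normal, and $U$ is again Brown--Resnick.

If $b\ne0$, symmetry in $s$ and $h$ shows that $a$ is proportional to $1-e^{\ip b\cdot}$. The line has a fixed point, so we can write $Z(s)=\ip\beta s+T(1-e^{\ip bs})$. Let $Q_1$ be the law of $T$, and put $Q_2(\der t)=e^tQ_1(\der t)$. The variables $T_0+T$ and $T$ have joint law $e^{-u}\der u\,Q_2(\der t)$. Stationarity thus says that dilation by $e^{\ip bh}$ multiplies $Q_2$ by $e^{-\ip\beta h}$. As for (C), we get $\beta=\gamma b$ with $\gamma>0$, and $Q_2$ is a multiple of $|t|^{\gamma-1}\der t$ on each half-line. Since $Q_1$ is finite, only $t>0$ is charged. This is (D).

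\emph{Remaining statements.} Each listed generating measure has type (I) or (II), and so gives a stationary process. For (B), (C) and (D), the integrability required in Section~\ref{sec:prelim} follows by integrating out $T$ and applying Fernique's theorem. The statements on ergodicity follow from Theorem~\ref{th:erg}(b).

Finally, the law of $f_Y(s)/f_Y(0)$ under $f_y(0)\Lambda(\der y)$ is determined by $U$. For a skewed Brown--Resnick process it has finite moments of all real orders. For (D) with $\ip bs\ne0$ it does not, so $b=0$.\qed

\subsection{Proofs of Propositions \ref{pr:B} and \ref{pr:lim}}\label{ap:props}

\begin{proof}[Proof of Proposition~\ref{pr:B}]
In (B) we have $f_Y(0)=T_+^\nu/\Gamma(\nu+1)$, which gives \eqref{eq:extfun}.

(a) Split the integral defining $V$ according to the index at which the maximum is attained. Ties at a positive value have measure zero. Thus $V=\sum_jx_j^{-1}P_j$ and $-\partial V/\partial x_j=x_j^{-2}P_j$, where $P_j$ is the probability under $f_y(s_j)\Lambda(\der y)$ that $f_Y(s_i)/f_Y(s_j)\le x_i/x_j$ for all $i\ne j$. By stationarity and \eqref{eq:extfun}, $P_j$ is the probability that
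\[
W(s_i-s_j)\le T(z_{ij}-1)-\mu_{ij}\qquad\text{for all }i\ne j.
\]
This gives \eqref{eq:VB}. The mixed derivatives of $\Phi_{d-1}$ are bounded and $T$ has all moments. We may therefore differentiate under the expectation, which gives \eqref{eq:dVB}.

(b) Let $D_h=W(h)-\sigma^2(h)/2+\ip\beta h$. Then
\[
\chi(h)=\E\min\{1,e^{-\ip\beta h}(1+D_h/T)_+^\nu\}.
\]
Since $\chi$ is even, we may assume that $\ip\beta h\le0$. If $\sigma^2(h)+|\ip\beta h|\to\infty$, then $D_h\to-\infty$ in probability, and $\chi(h)\le\Pr(T+D_h>0)\to0$. Along a sequence on which this sum is bounded, $\chi$ stays away from zero.

(c) The two vertex masses of the bivariate angular measure are $\Pr(T+D_h\le0)$ and $\Pr(T+D_{-h}\le0)$. They differ if $\ip\beta h\ne0$. If $\ip\beta h=0$, then $D_h$ and $D_{-h}$ have the same law, and $V$ is symmetric.

(d) Let $\beta=0$ and $D=\max_jD_{s_j}$. Then
\[
V(1,\dots,1)=\E\int(t+D)_+^\nu e^{-t}\der t\big/\Gamma(\nu+1)=\E e^D,
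\]
which is the Brown--Resnick value. For any $\beta$, we have $T/\nu\to1$ in probability as $\nu\to\infty$. Hence $T(z_{ij}-1)-\mu_{ij}\to\log(x_i/x_j)+\sigma^2(s_i-s_j)/2$, which is the argument in the Brown--Resnick exponent function.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:lim}]
(a) We have $2-\theta_s(h_n)=\E\min\{f_Y(s),f_Y(s+h_n)\}$. If $\varepsilon\le0$, then $X''>0$ almost surely. If also $\delta(s+h_n)\to-1$, then $\Pr\{Y(s+h_n)>0\}\to0$, and the expectation tends to zero.

Otherwise there is a subsequence along which $\delta(s+h_n)\to\delta_\infty$, where $\delta_\infty>-1$ or $\varepsilon>0$. Along it, $\{Y(s),Y(s+h_n)\}$ converges in law to $\{Y(s),Y_\infty\}$, where
\[
Y_\infty=(1-\delta_\infty^2)^{1/2}X'+\delta_\infty X''
\]
and $X'$ is an independent standard normal variable. Then $\Pr(Y_\infty>0)>0$. Since $X(s)$ is independent of $(X',X'')$ and $|\delta(s)|<1$, we also have $\Pr\{Y(s)>0,Y_\infty>0\}>0$. The function $m$ is bounded above, so the expectation stays away from zero along the subsequence.

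(b) Up to a positive deterministic factor, $Y(s+h)$ has the law of $X(s)-Te^{\ip bs}$, jointly in $s$, where $T=e^{\ip bh}X''$. The density of $T$ on $(0,\infty)$ is proportional to $\exp(-t^2e^{-2\ip bh}/2)$, which increases to one. By dominated convergence, the normalising functions and then the exponent functions converge to those of (C).

For the last statement, let $X'$ be standard normal, and let $X''$ be standard normal conditioned to exceed $l>0$, with $W$, $X'$ and $X''$ independent. Put
\[
Y(s)=W(s)+nX'+\{\ip\beta s-\sigma^2(s)/2-n^2\}X''/l .
\]
At finitely many sites this is, up to marginal scaling, an extended skew-normal vector with zero location. It therefore generates an extremal skew-$t$ law. As $l\to\infty$, $X''/l\to1$ in every $L^r$. The level $nX'-n^2$ has density proportional to $e^{-t-t^2/(2n^2)}$, which increases to $e^{-t}$ as $n\to\infty$. Letting $l\to\infty$ and then $n\to\infty$ gives the exponent function of (B).
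\end{proof}

\end{document}
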